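\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On densities and kernel density estimators for ARMA random fields with arbitrary innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We ask when a stationary ARMA random field on $\Z^d$ has a marginal density, and an asymptotically normal kernel density estimator, whatever the law of its innovations. For $d=1$ this never happens. We show that it happens exactly when the moving-average coefficients are not carried by finitely many lines. For an autoregression, this means that the sites in the defining equation are not collinear. The density is then H\"older continuous, and asymptotic normality holds at every point under the minimal bandwidth condition, although the density need not be Lipschitz and pairs of observations may have singular laws. We also characterize the finite sets of sites whose joint law always has a density. The main tool is a lower bound on the number of Fourier coefficients of a given size of a rational function.
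\end{abstract}

\section{Introduction}
Let $P(z)=\sum_sP_sz^s$ and $Q(z)=\sum_sQ_sz^s$ be real Laurent polynomials in $d$ variables, where $Q$ has no zero on the torus $\T^d=\{|z_1|=\dots=|z_d|=1\}$. Let $\{\epsilon_i\}_{i\in\Z^d}$ be i.i.d.\ with mean zero and variance one. The ARMA equation $\sum_sQ_sX_{i-s}=\sum_sP_s\epsilon_{i-s}$ (see Whittle~\cite{whittle} and Drapatz~\cite{drapatz}) has the stationary solution
\begin{equation}\label{eq:X}
X_i=\sum_{k\in\Z^d}a_k\epsilon_{i-k},\qquad\text{where }\ \frac{P(z)}{Q(z)}=\sum_{k\in\Z^d}a_kz^k\ \text{ on }\T^d.
\end{equation}
Given observations on a set $\Lambda_n\subset\Z^d$ of $N_n$ sites, the density $p$ of $X_0$, if there is one, is estimated by
\[
f_n(x)=\frac1{N_nb_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big).
\]
Here $K$ is a bounded Lipschitz probability density, and
\begin{equation}\label{eq:bn}
b_n\to0,\qquad N_nb_n\to\infty.
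\end{equation}
The expected limit theorem is
\begin{equation}\label{eq:AN}
(N_nb_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\Rightarrow\mathcal N(0,\sigma_x^2),\qquad\sigma_x^2=p(x)\int K^2 .
\end{equation}

Results of this form are due to Wu and Mielniczuk~\cite{wumiel} for linear processes, and to Tran~\cite{tran}, Hallin et al.~\cite{hallin}, Wang and Woodroofe~\cite{ww} and El Machkouri~\cite{elm} for random fields. All of them assume some regularity of the distributions. Condition~1 of~\cite{ww} requires, among other things, that $p$ be Lipschitz and that the pairs $(X_0,X_i)$ have uniformly bounded densities. Lemma~1 there obtains this from a Lipschitz density of $\epsilon_0$. Bounded pair densities are also assumed in~\cite{elm}. We ask whether the filter can supply the regularity by itself: \emph{for which $P$ and $Q$ does $p$ exist, and \eqref{eq:AN} hold, for every innovation law?}

For time series one cannot hope for this. The process $X_i=\lambda X_{i-1}+\epsilon_i$ with symmetric $\pm1$ innovations has a Bernoulli convolution as its marginal. This law is singular for $0<\lambda<1/2$, and for larger $\lambda$ its nature depends on the arithmetic of $\lambda$ (Erd\H os~\cite{erdos}, Shmerkin~\cite{shmerkin}).

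In higher dimensions the answer involves no arithmetic. Let $r$ be the least integer such that $\{k:a_k\ne0\}$ lies in finitely many affine subspaces of dimension $r$. If $r\le1$, some two-valued innovation makes $X_0$ singular. If $r\ge2$, every innovation law gives a H\"older continuous density, and \eqref{eq:AN} holds under \eqref{eq:bn} alone. If $r\ge3$, the density is always $C^\infty$. There is a corresponding statement for joint laws.

That a large supply of small weights smooths a random series is an old idea. Jessen and Wintner~\cite[Section 6]{jw} noted that $\sum_{k,l\ge1}\pm2^{-k-l}$ has a $C^\infty$ density. Reich~\cite{reich} proved that $\sum\alpha_n\epsilon_n$, with $\alpha_n$ positive, nonincreasing and square summable, has a $C^\infty$ density for every innovation law if
\begin{equation}\label{eq:reich}
\alpha_n^2\log(1/\alpha_n)=o\Big(\sum_{j>n}\alpha_j^2\Big).
\end{equation}
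The work closest to ours is by Chulaevsky~\cite{chul}, on random potentials in the Anderson model. He treats nonnegative weights on $\Z^d$ with a prescribed power-law or (sub)exponential profile, and points out that the singular regime is peculiar to dimension one.

Three difficulties separate these results from our question. First, ARMA coefficients have no prescribed profile: they may oscillate, vanish on cones, and decay at different rates in different directions. Their asymptotics are known under geometric hypotheses on the zero set of $Q$~\cite{pw}, but we need a lower bound without such hypotheses (Theorem~\ref{thm:count}). Second, planar fields lie on the border where \eqref{eq:reich} fails. The characteristic function may decay only like an arbitrarily small power, so the density cannot come from a pointwise bound on it. Third, pair densities may not exist, and a weaker estimate has to replace them (Proposition~\ref{prop:near}).

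Section~\ref{sec:main} states the main results, and Section~\ref{sec:ex} applies them to concrete models. Section~\ref{sec:count} gives the bound on the coefficients. We construct the densities in Section~\ref{sec:dens} and prove \eqref{eq:AN} in Section~\ref{sec:clt}. Section~\ref{sec:proofs} collects the remaining proofs.

\section{Assumptions and the main results}\label{sec:main}
By an \emph{innovation law} we mean any law on $\R$ with mean zero and variance one. We do not assume causality or invertibility. We write $|k|$ for the maximum norm of a site, $\|\cdot\|$ for the Euclidean norm on $\R^q$, and $\|\cdot\|_2$ for the norm of $L^2(\PP)$.

Call an array $u:\Z^d\to\R^q$ \emph{rational} if each of its coordinates arises as $a$ does in \eqref{eq:X}, for some $P$ and $Q$. Rational arrays decay exponentially in $|k|$. Let $r(u)$ be the least $r\ge0$ such that the support of $u$ is contained in finitely many $r$-dimensional affine subspaces of $\R^d$.

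This number can be bounded in terms of the denominator. For a nonzero Laurent polynomial $R$, let $\dim R$ be the dimension of its Newton polytope, the convex hull of its exponents. Divisibility refers to the ring of real Laurent polynomials.

\begin{Lem}\label{lem:dim}
We have $r(a)\le\dim Q$. If $Q_1$ is an irreducible factor of $Q$ that does not divide $P$, then $r(a)\ge\dim Q_1$.
\end{Lem}
See Section~\ref{sec:proofs} for the proof. For a finite nonempty $S\subset\Z^d$, write
\begin{equation}\label{eq:v}
X_S=(X_i)_{i\in S}=\sum_kv_k\epsilon_{-k},\qquad v_k=(a_{k+i})_{i\in S},
\end{equation}
and set
\[
r_S=\min_{w\in\R^S\setminus\{0\}}r(\ip wv).
\]
The array $\ip wv$ has generating function $(\sum_{i\in S}w_iz^{-i})P(z)/Q(z)$. In particular, $r_{\{0\}}=r(a)$.

\begin{Thm}\label{thm:dens}
Let $S\subset\Z^d$ be finite and nonempty.
\begin{itemize}
\item[(i)] If $r_S\le1$, then $X_S$ has a singular law for some two-valued innovation law.
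\item[(ii)] If $r_S\ge2$, then $X_S$ has a bounded, H\"older continuous density for every innovation law.
\item[(iii)] If $r_S\ge3$, this density is of class $C^\infty$.
\end{itemize}
\end{Thm}

\begin{Thm}\label{thm:clt}
Suppose that $r(a)\ge2$. Then \eqref{eq:AN} holds for every innovation law, every $x\in\R$, and all sets $\Lambda_n$ and bandwidths $b_n$ satisfying \eqref{eq:bn}.
\end{Thm}

\begin{Rem}
The hypothesis of Theorem~\ref{thm:clt} is necessary, by Theorem~\ref{thm:dens}(i), and \eqref{eq:bn} is the condition for independent data. In Theorem~\ref{thm:dens}(ii), the H\"older exponent depends on the model and on the innovation law. Example~\ref{ex:prod} shows that it can be arbitrarily small, so the threshold in (iii) is also sharp.
\end{Rem}

Below, $c$ and $C$ are positive constants whose values may differ between occurrences. They may depend on the model, the kernel and the innovation law.

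\section{Examples and discussions}\label{sec:ex}
For the usual models, the hypotheses can be read off the equation.

\begin{Coro}\label{coro}
(a) Let $P=1$. Then $r(a)\ge2$ if and only if the exponents of $Q$ are not collinear.

(b) Let $Q$ be irreducible and not divide $P$. If $Q$ divides a nonzero polynomial $\sum_{i\in S}w_iz^{-i}$, then $r_S=0$. Otherwise $r_S=\dim Q$.
\end{Coro}
\begin{proof}
Part (b) and the necessity in (a) follow from Lemma~\ref{lem:dim}. So does the sufficiency in (a), if some irreducible factor of $Q$ has dimension at least two. Otherwise, since Newton polytopes add under multiplication, $Q$ has irreducible factors $R(z^h)$ and $R'(z^{h'})$, where $R,R'$ are polynomials in one variable and $h,h'$ are linearly independent. The coefficients of $1/(R(z^h)R'(z^{h'}))$ have support $\{nh+n'h':n\in I,\ n'\in I'\}$ with $I,I'$ infinite, and finitely many lines cannot cover this set. This function is a polynomial multiple of $1/Q$, and multiplying by a polynomial cannot increase $r$.
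\end{proof}

Thus, when $\dim Q\ge2$ in (b), the only obstruction to a joint density is the ARMA equation itself. In particular, every pair $(X_0,X_i)$ with $i\ne0$ then has a bounded density.

\begin{Example}\label{ex:prod}
Let $d=2$, $P=1$ and $Q=(1-z_1/\beta)(1-z_2/\beta)$ with an integer $\beta\ge3$. Take symmetric $\pm1$ innovations. Then $a_k=\beta^{-k_1-k_2}$ on the nonnegative quadrant, and $r(a)=2$. The characteristic function of $X_0$ is $\phi(t)=\prod_{j\ge0}\cos^{j+1}(t\beta^{-j})$, so
\[
|\phi(\pi\beta^n)|=c\rho^n,\qquad\rho=\prod_{j\ge1}\cos(\pi\beta^{-j})\ge\frac12\Big(1-\frac{\pi^2}{144}\Big)>\frac1\beta .
\]
A compactly supported $\kappa$-H\"older density has $|\phi(t)|\le C|t|^{-\kappa}$. Hence the H\"older exponent of $p$ is at most $\log(1/\rho)/\log\beta$. This is less than one, and tends to zero as $\beta\to\infty$. Moreover,
\[
X_{(1,0)}-X_{(0,0)}/\beta=\sum_{l\ge0}\beta^{-l}\epsilon_{(1,-l)}
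\]
lies in a Cantor set of measure zero, so the pair $(X_{(0,0)},X_{(1,0)})$ is singular. Both parts of Condition~1 in~\cite{ww} fail, as does assumption (B3) in~\cite{elm}. Nevertheless \eqref{eq:AN} holds at every $x$.
\end{Example}

\begin{Example}\label{ex:nn}
Consider the field
\[
X_{j,l}=\alpha X_{j-1,l}+\beta X_{j,l-1}+\epsilon_{j,l},\qquad\alpha\beta\ne0,\quad|\alpha|+|\beta|<1,
\]
which is simulated in~\cite{elm} with uniform innovations. Here $Q$ is irreducible and $\dim Q=2$. So, for every innovation law, all pairs have bounded densities and \eqref{eq:AN} holds. For this model we can say more, as shown in Section~\ref{sec:proofs}.
\end{Example}

\begin{Prop}\label{prop:nn}
In Example~\ref{ex:nn}, $p$ is of class $C^\infty$ for every innovation law.
\end{Prop}

\begin{Rem}
Both rough and smooth marginals therefore occur when $r(a)=2$. We do not classify the fields with $r(a)=2$ whose marginal is always smooth.
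\end{Rem}

\section{A lower bound for the coefficients of rational functions}\label{sec:count}
The next result is deterministic. Its local uniformity is needed for joint laws.

\begin{Thm}\label{thm:count}
Let $\mathcal U$ be a finite-dimensional space of rational arrays with values in $\R^q$, and let $u^*\in\mathcal U$ have $r=r(u^*)\ge1$. There are $c,\theta,\delta_0\in(0,1)$ such that, for all $u$ in a neighborhood of $u^*$ in $\mathcal U$ and all $\delta\in(0,\delta_0]$,
\[
\#\{k:\theta\delta<\|u_k\|\le\delta\}\ge c\log^{r-1}(1/\delta).
\]
\end{Thm}

We use three lemmas, all proved in Section~\ref{sec:proofs}. A \emph{lattice subspace} is an affine subspace $V\subset\R^d$ spanned by its points in $\Z^d$. If $\dim V=r$, we identify $V\cap\Z^d$ with $\Z^r$, whose standard basis is $e_1,\dots,e_r$. The first lemma belongs to the standard theory of holonomic sequences~\cite{lipshitz,zeil}.

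\begin{Lem}\label{lem:rec}
Let $u$ be the restriction of a rational array to a lattice subspace of dimension $r\ge1$. There are $J\ge1$ and, for each $\tau\le r$, scalar polynomials $g_{\tau,0},\dots,g_{\tau,J}$, not all zero, such that
\begin{equation}\label{eq:rec}
\sum_{j=0}^Jg_{\tau,j}(k)\,u_{k+je_\tau}=0,\qquad k\in\Z^r.
\end{equation}
\end{Lem}

\begin{Lem}\label{lem:supp}
If $u$ is rational and $r(u)\ge1$, then the support of $u$ has positive upper density in some lattice subspace of dimension $r(u)$.
\end{Lem}

\begin{Lem}\label{lem:ray}
Let $u$ be rational, let $k\in\Z^d$, and let $h\in\Z^d$ be primitive. If $\|u_{k+nh}\|^{1/n}\to0$ as $n\to+\infty$, then $u_{k+nh}=0$ for all large $n$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Restrict all arrays to the subspace that Lemma~\ref{lem:supp} gives for $u^*$, and regard them as arrays on $\Z^r$. Let $u$ range over a bounded neighborhood of $u^*$. All constants below are uniform in $u$. Lemma~\ref{lem:rec}, applied to the array formed by stacking a basis of $\mathcal U$, gives recurrences \eqref{eq:rec} common to all $u\in\mathcal U$. Put
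\[
U_L(k)=\max_{|s|\le L}\|u_{k+s}\|,\qquad U(k)=U_J(k),
\]
and write $U^*$ for $U$ when $u=u^*$.

\emph{Step 1: a cone.} Let $H$ be the product of the leading homogeneous parts of the nonzero $g_{\tau,j}$. Its real zero set is null, so the upper density of $\{k:|H(k)|\le\eta|k|^{\deg H}\}$ tends to zero with $\eta$. Hence the support of $u^*$ contains a sequence with $|k|\to\infty$ and $k/|k|\to\omega$, where $H(\omega)\ne0$. Choose open convex cones $\Gamma\subset\Gamma'$ containing $\omega$, and $\eta\in(0,1/4)$, so that
\begin{itemize}
\item $|H(k)|\ge\eta|k|^{\deg H}$ on $\Gamma'$;
\item some linear form is at least $|k|$ on $\Gamma'$;
\item $k+s\in\Gamma'$ whenever $k\in\Gamma$ and $|s|\le2\eta|k|$.
\end{itemize}
Fix linearly independent primitive vectors $h_1,\dots,h_r\in\Gamma\cap\Z^r$, and put $L_0=J+\max_\tau|h_\tau|$. By the second property, there is $c_1>0$ with
\begin{equation}\label{eq:pointed}
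\Big|k+\sum_\tau n_\tau h_\tau\Big|\ge c_1\Big(|k|+\sum_\tau n_\tau\Big),\qquad k\in\Gamma,\ n_\tau\ge0.
\end{equation}

For large $k\in\Gamma'$ and $|s|\le J$, every nonzero $g_{\tau,j}$ satisfies $|g_{\tau,j}(k+s)|\asymp|k|^{\deg g_{\tau,j}}$. Solve \eqref{eq:rec} for the first, or the last, term whose coefficient has maximal degree. For each $\tau$ and either sign, this gives
\begin{equation}\label{eq:one}
\|u_k\|\le C\max_{1\le j\le J}\|u_{k\pm je_\tau}\|+\frac C{|k|}\max_{|j|\le J}\|u_{k+je_\tau}\|.
\end{equation}
Now let $k\in\Gamma$ be large and $J\le L\le\eta|k|$. At a site $k+s$ with $|s|=L+1$, apply \eqref{eq:one} inwards, along a coordinate with $|s_\tau|=L+1$. The sites in the first maximum have one such coordinate fewer. After at most $r$ rounds we obtain
\begin{equation}\label{eq:box}
U_{L+1}(k)\le C_1U_L(k)+\frac{C_1}{|k|}U_{L+1+J}(k).
\end{equation}
Solving \eqref{eq:rec} instead for the first or last term with a nonzero coefficient shows that $u_k=0$ whenever the first maximum in \eqref{eq:one} vanishes. The same rounds then give, for large $k\in\Gamma$,
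\begin{equation}\label{eq:zero}
U(k)=0\ \Longrightarrow\ U_{L_0}(k)=0.
\end{equation}

\emph{Step 2: a Harnack inequality.} We claim that there is $C_2$ such that, for every $A>0$ and some $R(A)$,
\begin{equation}\label{eq:harnack}
U_{L_0}(k)\le C_2U(k)+e^{-A|k|},\qquad k\in\Gamma,\ |k|\ge R(A).
\end{equation}
The point is that $C_2$ does not depend on $A$. Take $\lambda>2C_1$ with $\eta\log\lambda>A$, and let $W=\max_{L\ge J}\lambda^{J-L}U_L(k)$. Suppose that $W>0$ and that the maximum is attained at an index $L+1$ with $J\le L\le\eta|k|$. Then $U_L\le U_{L+1}/\lambda$ and $U_{L+1+J}\le\lambda^JU_{L+1}$. So \eqref{eq:box} gives $1\le C_1/\lambda+C_1\lambda^J/|k|$, which is false for large $k$. Therefore
\[
W\le U(k)+C\lambda^{J-\eta|k|}.
\]
Applying \eqref{eq:box} for $L=J,\dots,L_0-1$, we get
\[
U_{L_0}(k)\le CU(k)+\frac C{|k|}U_{L_0+J}(k)\le CU(k)+\frac{C\lambda^{L_0}}{|k|}W,
\]
with $C$ independent of $\lambda$. For large $k$ the factor in front of $W$ is below one, and \eqref{eq:harnack} follows.

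\emph{Step 3: a starting point.} Take a large $k^*\in\Gamma$ in the support of $u^*$. By \eqref{eq:pointed} and \eqref{eq:zero}, $U^*(k^*+nh_1)>0$ for all $n\ge0$. So, for some $|s|\le J$, we have $u^*_{k^*+s+nh_1}\ne0$ for infinitely many $n\ge0$. The vector $h_1$ is also primitive in $\Z^d$. By Lemma~\ref{lem:ray}, there is $B>0$ such that $U^*(k)>e^{-B|k|}$ for arbitrarily large $k\in\Gamma$. We may assume $e^B\ge2C_2$.

Put $A=(B+1)/c_1$. Fix $k_0\in\Gamma$ with $c_1|k_0|\ge R(A)$ and $U^*(k_0)>e^{-B|k_0|}$. Shrink the neighborhood of $u^*$ so that $U(k_0)>e^{-B|k_0|}$ throughout it.

\emph{Step 4: counting.} Let $k=k_0+\sum n_\tau h_\tau$ with integers $n_\tau\ge0$, and put $\nu=\sum n_\tau$. If $U(k)\ge e^{-B(|k_0|+\nu)}$, then \eqref{eq:pointed} and \eqref{eq:harnack} give
\[
U(k)\le U_{L_0}(k+h_\tau)\le C_2U(k+h_\tau)+\tfrac12U(k).
\]
By induction on $\nu$, all such $k$ therefore satisfy
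\[
U(k)\ge e^{-B(|k_0|+\nu)}\qquad\text{and}\qquad U(k+h_\tau)\ge e^{-B}U(k).
\]
Let $\delta<e^{-2B|k_0|}$, and fix $n_2,\dots,n_r\in[0,\log(1/\delta)/(2rB)]$. Then $U(k)>\delta$ when $n_1=0$, while $U(k)\to0$ as $n_1\to\infty$. At the first $n_1$ with $U(k)\le\delta$, we have $U(k)>e^{-B}\delta$. This produces at least $c\log^{r-1}(1/\delta)$ distinct points $k$. Each is within distance $J$ of a site where $\|u\|=U(k)$, and one site serves at most $(2J+1)^r$ points. The theorem follows with $\theta=e^{-B}$.
\end{proof}

\section{Existence of densities}\label{sec:dens}
With $\epsilon'$ an independent copy of $\epsilon_0$, set
\[
\psi(t)=1-|\E e^{\ii t\epsilon_0}|^2=2\,\E\sin^2\big(t(\epsilon_0-\epsilon')/2\big).
\]
Then $|\E e^{\ii t\epsilon_0}|\le e^{-\psi(t)/2}$, and there is $t_0>0$ such that
\begin{equation}\label{eq:psi}
\psi(s-t)\le2\psi(s)+2\psi(t)\quad(s,t\in\R),\qquad\psi(t)\ge t^2/2\quad(|t|\le t_0).
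\end{equation}
For an array $v:\Z^d\to\R^q$ and $\theta\in(0,1)$, put
\[
T(w)=\{k:\theta t_0<|\ip w{v_k}|\le t_0\},\qquad\Psi(w)=\sum_k\psi(\ip w{v_k}).
\]
The characteristic function $\phi$ of $\sum v_k\epsilon_{-k}$ satisfies
\begin{equation}\label{eq:phi}
|\phi(w)|\le e^{-\Psi(w)/2}\le\exp\big(-(\theta t_0)^2\,\#T(w)/4\big).
\end{equation}
If $\#T(w)$ is only logarithmic in $\|w\|$, this bound need not be integrable. We show that $|\phi|$ is far smaller outside a very small set. The use of sublevel sets of $\Psi$ goes back to Hal\'asz~\cite{halasz}, and the sampling step below is the usual construction of an $\varepsilon$-net~\cite{hw}.

\begin{Prop}\label{prop:fourier}
Suppose that $\|v_k\|\le C_0e^{-c_0|k|}$ for all $k$, and that $\#T(w)\ge c_0\log\|w\|$ for $\|w\|\ge C_0$. Then
\[
\int_{\R^q}(1+\|w\|)^\kappa|\phi(w)|\,dw\le C,
\]
where $\kappa\in(0,1)$ and $C$ depend only on $c_0,C_0,\theta,d,q$ and the innovation law.
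\end{Prop}
\begin{proof}
By \eqref{eq:phi}, $|\phi(w)|\le\|w\|^{-\gamma}$ for large $w$, with $\gamma>0$. For large integers $n$, let
\[
G_n=\{w:\|w\|\le e^n,\ \Psi(w)\le2(q+1)n\}.
\]
The integral of $|\phi|$ over $e^{n-1}<\|w\|\le e^n$ is at most $\mathrm{vol}(G_n)e^{-\gamma(n-1)}+Ce^{-n}$. So any $\kappa<\min(\gamma,1)$ will do, once we prove
\begin{equation}\label{eq:vol}
\mathrm{vol}(G_n)\le\exp(C\sqrt n\log^2n).
\end{equation}

Let $\mathcal T$ be the family of the sets $T(w)$ with $e^{\sqrt n}\le\|w\|\le2e^n$. Each has at least $c_0\sqrt n$ elements and lies in a box $\Omega=\{|k|\le Cn\}$. Each is determined by the position of $w$ relative to at most $4\#\Omega$ hyperplanes of $\R^q$. Hence $\#\mathcal T\le C(\#\Omega)^q\le n^C$.

For $w\in G_n$, put $B(w)=\{k\in\Omega:\psi(\ip w{v_k})\ge(\theta t_0)^2/8\}$. Then $\#B(w)\le Cn$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:bad}
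T(w-w')\subset B(w)\cup B(w'),\qquad w,w'\in G_n.
\end{equation}
Let $L=\lceil C'\sqrt n\log n\rceil$ with $C'$ large. There is a set $B'(w)\subset B(w)$ of at most $L$ sites that meets every $T\in\mathcal T$ with $\#(T\cap B(w))\ge c_0\sqrt n/2$. Indeed, $L$ independent uniform points of $B(w)$ miss a given such $T$ with probability at most $e^{-cL/\sqrt n}<1/\#\mathcal T$.

Take a maximal $e^{\sqrt n}$-separated subset of $G_n$, and divide it into classes according to the set $B'(w)$. There are at most $(\#\Omega+1)^L$ classes. Let $w\ne w'$ belong to a class with common set $B'$. By \eqref{eq:bad}, at least half of $T(w-w')$ lies in $B(w)$ or in $B(w')$. So $T(w-w')$ contains some $k\in B'$, and we color the pair $\{w,w'\}$ with this $k$.

If all pairs from a set have color $k$, the corresponding numbers $\ip w{v_k}$ are $\theta t_0$-separated and lie in an interval of length $t_0$. The set then has fewer than $h=\lceil1/\theta\rceil+2$ elements. By Ramsey's theorem, every $L$-coloring of the pairs from $L^{Lh}$ points has a monochromatic set of size $h$~\cite{gg}. So each class has fewer than $L^{Lh}$ elements. Thus $G_n$ is covered by $\exp(CL\log n)$ balls of radius $e^{\sqrt n}$, which proves \eqref{eq:vol}.
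\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
Let $v$ be as in \eqref{eq:v}.

(i) Choose $w\ne0$ such that $u=\ip wv$ has $r(u)\le1$. The support of $u$ has at most $C_1n$ sites with $|k|\le n$, for some integer $C_1$. Let the innovations be standardized Bernoulli variables with success probability $\varrho<1/4$. With probability tending to one, these sites carry at most $2\varrho C_1n$ successes. There are at most $e^{C_1n\mathsf H(2\varrho)}$ such patterns, where $\mathsf H$ is the binary entropy. The remaining sites contribute $O(e^{-cn})$ to $\sum u_k\epsilon_{-k}$, with $c$ independent of $\varrho$. Fix $\varrho$ with $C_1\mathsf H(2\varrho)<c$. Then $\ip w{X_S}$ lies, with probability tending to one, in a set whose measure tends to zero. Its law is singular, and so is that of $X_S$.

(ii), (iii) Apply Theorem~\ref{thm:count} to $\mathcal U=\{\ip wv:w\in\R^S\}$ at each unit vector, and cover the unit sphere by finitely many of the resulting neighborhoods. Taking $\delta=t_0/\|w\|$, we find $\theta$ such that
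\begin{equation}\label{eq:T}
\#T(w)\ge c\log^{r_S-1}\|w\|\qquad\text{for all large }w.
\end{equation}
Part (ii) follows from Proposition~\ref{prop:fourier} and Fourier inversion. If $r_S\ge3$, then \eqref{eq:phi} gives $|\phi(w)|\le\exp(-c\log^2\|w\|)$ for large $w$, and (iii) follows.
\end{proof}

The bound on the density survives the removal of a few innovations. Call $E\subset\Z^d$ \emph{thin} if $\#\{k\in E:|k|\le R\}\le1+\sqrt R$ for all $R\ge0$.

\begin{Lem}\label{lem:thin}
Suppose that $r(a)\ge2$. There is $\bar p<\infty$ such that, for every thin $E$, the variable $\sum_{k\notin E}a_k\epsilon_{-k}$ has a density bounded by $\bar p$.
\end{Lem}
\begin{proof}
For $v=a$ and large $|w|$, the set $T(w)$ lies in $\{|k|\le C\log|w|\}$. It therefore contains $O(\sqrt{\log|w|})$ sites of $E$. By \eqref{eq:T}, Proposition~\ref{prop:fourier} applies to $a\mathbf 1_{E^c}$ with constants independent of $E$.
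\end{proof}

\section{Asymptotic normality by $m$-approximation}\label{sec:clt}
Assume throughout this section that $r(a)\ge2$, and define
\[
\Pi_i(b)=\sup_{y,y'\in\R}\PP(|X_0-y|\le b,\ |X_i-y'|\le b)\le2\bar pb.
\]
A bounded pair density would give $\Pi_i(b)=O(b^2)$. The next two estimates take its place.

\begin{Prop}\label{prop:near}
For each $i\ne0$, $\Pi_i(b)=o(b)$ as $b\to0$.
\end{Prop}
\begin{Prop}\label{prop:far}
For all $i$ and all $b>0$, $\Pi_i(b)\le Cb\big(b+\exp(-c|i|^{1/(3d)})\big)$.
\end{Prop}

The first of these needs two independent directions at every scale. The following lemma, proved in Section~\ref{sec:proofs}, provides them.

\begin{Lem}\label{lem:two}
Fix $i\ne0$ and put $v_k=(a_k,a_{k+i})$. There is $c_2\in(0,1)$ such that, for all sufficiently small $\delta$ and all unit vectors $\mathbf f\in\R^2$, some $k$ satisfies $\|v_k\|\le\delta$ and $|\ip{\mathbf f}{v_k}|\ge c_2\delta$.
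\end{Lem}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
Fix an integer $L\ge1$ and put $M=\lceil L(2/c_2)^{2L}\rceil$. Constants in this proof do not depend on $L$. We have $r(v)\ge2$. So for small $b$, Theorem~\ref{thm:count} gives a set $E_1$ of $M$ sites with $\theta b<\|v_k\|\le b$. The matrix $\sum_{k\in E_1}v_kv_k^\top$ has a unit eigenvector $\mathbf e$ with eigenvalue at least $M\theta^2b^2/2$. Let $\mathbf f$ be a unit vector orthogonal to $\mathbf e$. Lemma~\ref{lem:two} gives sites $k_1,\dots,k_L$ with
\[
2b(2/c_2)^{l-1}\le|\ip{\mathbf f}{v_{k_l}}|\le\|v_{k_l}\|\le b(2/c_2)^l .
\]
They are distinct and lie outside $E_1$. Put $E=E_1\cup\{k_1,\dots,k_L\}$ and $Y=\sum_{k\in E}v_k\epsilon_{-k}$. Then $\E\|Y\|^2\le2Mb^2$.

We use Esseen's inequality~\cite{esseen},
\[
\sup_{\mathbf y\in\R^2}\PP(\|Y-\mathbf y\|\le2b)\le Cb^2\int_{\|w\|\le t_0/b}|\E e^{\ii\ip wY}|\,dw,
\]
in which $C$ depends only on $t_0$. For $w=s\mathbf e+t\mathbf f$ in the domain of integration, the integrand is at most
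\[
\exp(-M\theta^2b^2s^2/8)\prod_{l=1}^L\exp\big(-\psi(\ip w{v_{k_l}})/2\big).
\]
If $t_1$ minimizes $\psi$ on a closed interval of length $t_0$, then \eqref{eq:psi} gives $\psi(t)\ge(t-t_1)^2/8$ on that interval. So the average of $e^{-L\psi/2}$ over any interval of length at least $t_0$ is at most $CL^{-1/2}$. For fixed $s$, each $\ip w{v_{k_l}}$ runs through such an interval as $t$ runs through $[-t_0/b,t_0/b]$. By H\"older's inequality, the integral of the product in $t$ is at most $Cb^{-1}L^{-1/2}$. Integrating in $s$, we obtain
\begin{equation}\label{eq:Y}
\sup_{\mathbf y}\PP(\|Y-\mathbf y\|\le2b)\le C(ML)^{-1/2}.
\end{equation}

The size of $E$ is fixed, and $0<\|v_k\|\le b(2/c_2)^L$ on $E$. Hence $\min_{k\in E}|k|\to\infty$ as $b\to0$, and $E$ is thin for small $b$. Write $(X_0,X_i)=Y+Y'$. Then $Y'$ is independent of $Y$, and its first coordinate $Y'_1$ has a density bounded by $\bar p$.

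Let $R\ge1$, and split the event in the definition of $\Pi_i(b)$ according to whether $\|Y\|\le Rb\sqrt M$. If so, then $|Y_1'-y|\le2Rb\sqrt M$, and we condition on $Y'$ and use \eqref{eq:Y}. If not, we condition on $Y$ and use Chebyshev's inequality. This gives
\[
\Pi_i(b)\le4\bar pRb\sqrt M\cdot C(ML)^{-1/2}+2\bar pb\cdot2R^{-2}.
\]
Thus $\limsup_{b\to0}\Pi_i(b)/b\le C(RL^{-1/2}+R^{-2})$. Let $L\to\infty$, and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
We may assume that $|i|$ is large. Put $\rho=|i|^{1/(3d)}$ and $E=\{k:|k+i|\le\rho\}$. This set has $O(|i|^{1/3})$ sites, all with $|k|\ge|i|/2$, so it is thin. Let $X_i'=\sum_{k\in E}a_{k+i}\epsilon_{-k}$. Choose $\gamma>0$ with $|a_k|\le Ce^{-2\gamma|k|}$, and set
\[
F_k=\{|\epsilon_{-k}|>e^{\gamma|k+i|}\},\qquad F=\bigcup_{k\notin E}F_k .
\]
For a suitable $\eta=Ce^{-\gamma\rho/2}$, we have $\sum_{k\notin E}\PP(F_k)\le\eta$, and $|X_i-X_i'|\le\eta$ outside $F$. Single sites are thin, so Lemma~\ref{lem:thin} gives
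\[
\PP(\{|X_0-y|\le b\}\cap F)\le2\bar pb\sum_{k\notin E}\PP(F_k)\le2\bar pb\eta.
\]
Conditioning on $(\epsilon_{-k})_{k\in E}$, we also get
\begin{align*}
\PP(|X_0-y|\le b,\ |X_i'-y'|\le b+\eta)&\le2\bar pb\,\PP(|X_i'-y'|\le b+\eta)\\
&\le2\bar pb\,\big(2\bar p(b+2\eta)+\eta\big).
\end{align*}
The sum of these two bounds dominates $\Pi_i(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
As in~\cite{ww,elm}, we truncate the filter at a range that grows with $n$. Write $b=b_n$, $N=N_n$ and
\[
Z_i=b^{-1/2}K\Big(\frac{x-X_i}b\Big).
\]
Since $p$ is bounded and continuous, $\E Z_0\le C\sqrt b$ and $\E Z_0^2\to\sigma_x^2$. Define $Z_{i,l}$ in the same way from $\sum_{|k|\le l}a_k\epsilon_{i-k}$. A bar over a random variable denotes centering.

As $K$ is Lipschitz, $\|Z_{0,l+1}-Z_{0,l}\|_2\le Cb^{-3/2}e^{-cl}$. Take $m=\lceil A\log(1/b)\rceil$, with $A$ so large that
\[
\sum_{l\ge m}l^{d/2}\|Z_{0,l+1}-Z_{0,l}\|_2\le b
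\]
for small $b$. Put $\zeta_i=Z_{i,m}$. The variables $Z_{i,l+1}-Z_{i,l}$ are independent at distances greater than $2l+2$. Summing over $l\ge m$, we get
\begin{equation}\label{eq:approx}
\|Z_0-\zeta_0\|_2\le b,\qquad\Big\|\sum_{i\in\Lambda_n}(\bar Z_i-\bar\zeta_i)\Big\|_2\le Cb\sqrt N .
\end{equation}

Let $0<\lambda\le1$. By the Lipschitz property, an interval $[j,j+1]$ that meets $\{K>\lambda\}$ carries at least $c\lambda^2$ of the integral of $K$. So $\{K>\lambda\}$ is covered by $C\lambda^{-2}$ unit intervals. Separating the event that both kernel values exceed $\lambda$, we obtain
\[
\E Z_0Z_i\le C\lambda+C\lambda^{-4}\Pi_i(b)/b.
\]
The choice $\lambda=(\Pi_i(b)/(2\bar pb))^{1/5}$ gives $\E Z_0Z_i\le C(\Pi_i(b)/b)^{1/5}$. By \eqref{eq:approx}, $\E|\bar\zeta_0\bar\zeta_i|\le\E Z_0Z_i+Cb$. Now use Proposition~\ref{prop:near} for $|i|\le I$ and Proposition~\ref{prop:far} for $|i|>I$, with $I$ fixed:
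\[
\Delta_n:=\sum_{0<|i|\le2m}\E|\bar\zeta_0\bar\zeta_i|\le o(1)+Cm^db^{1/5}+C\sum_{|i|>I}\exp(-c|i|^{1/(3d)}).
\]
As $I$ is arbitrary, $\Delta_n\to0$.

We finish by Tikhomirov's method~\cite{tikh}. For $j\in\Lambda_n$, let $\xi_j=\bar\zeta_j/\sqrt N$, and let $V_j$ be the sum of $\xi_l$ over $l\in\Lambda_n$ with $0<|l-j|\le2m$. Put $W=\sum_j\xi_j$ and $\varphi_n(t)=\E e^{\ii tW}$. Then $W-\xi_j-V_j$ is independent of $\xi_j$. Uniformly for bounded $t$,
\begin{align*}
\E[\xi_je^{\ii tW}]&=\E[\xi_je^{\ii t\xi_j}]\,\E e^{\ii t(W-\xi_j-V_j)}+O(\E|\xi_jV_j|)\\
&=\ii t\varphi_n(t)\E\xi_j^2+O\big(\E|\xi_j|^3+\E\xi_j^2\,\E|\xi_j+V_j|+\E|\xi_jV_j|\big).
\end{align*}
Summed over $j$, the errors are $O((Nb)^{-1/2}+m^d\sqrt b+\Delta_n)=o(1)$, while $\sum_j\E\xi_j^2\to\sigma_x^2$. Hence $\varphi_n'(t)+\sigma_x^2t\varphi_n(t)\to0$ locally uniformly, and so $\varphi_n(t)\to e^{-\sigma_x^2t^2/2}$. Together with \eqref{eq:approx}, this proves \eqref{eq:AN}.
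\end{proof}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Up to a monomial, $Q$ is a function of $\dim Q$ independent characters of $\T^d$. So the coefficients of $1/Q$ lie in an affine subspace of that dimension, and those of $P/Q$ in finitely many translates of it.

Suppose now that $r(a)<\dim Q_1$. For each of the subspaces covering the support, choose an affine function $\ell_j$ that vanishes on it and is not constant on the exponents of $Q_1$. Then $\prod_j\ell_j(k)\,a_k\equiv0$. On generating functions, multiplication by $k_\tau$ acts as $z_\tau\partial/\partial z_\tau$. So multiplication by $\ell_j$ acts as a constant plus a derivation $D_j$.

The exponents of $D_jQ_1$ are among those of $Q_1$. If $Q_1$ divided $D_jQ_1$, the quotient would be constant, by comparison of Newton polytopes. Then $\ell_j$ would be constant on the exponents of $Q_1$, which it is not. Hence each of these operators raises the order of a pole along $Q_1$ by exactly one. Their product cannot annihilate $P/Q$, a contradiction.
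\end{proof}

For the next two proofs, let $\mathcal M_N(u)$, $N\ge1$, be the complex span of the arrays $k\mapsto g(k)u_{k+s}$, where $g$ is a scalar polynomial of degree at most $N$ and $|s|\le N$. Let $u$ be rational, with a common denominator $Q$. Every $y\in\mathcal M_N(u)$ has generating function $R/Q^{N+1}$, where the exponents of $R$ lie in a box $\{|k|\le C'N\}$. Hence
\begin{equation}\label{eq:hol}
\dim\mathcal M_N(u)=O(N^d).
\end{equation}
The coefficients of $R=Q^{N+1}\sum y_kz^k$ in that box involve only the $y_k$ with $|k|\le CN$. So
\begin{equation}\label{eq:zeroest}
y\in\mathcal M_N(u)\ \text{ and }\ y_k=0\text{ for }|k|\le CN\quad\Longrightarrow\quad y=0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
We first show that if any array $u$ on $\Z^d$ satisfies \eqref{eq:hol}, then its restriction $u'$ to $\{k_d=0\}$ satisfies $\dim\mathcal M_N(u')=O(N^{d-1})$. Write $\mathcal M_N=\mathcal M_N(u)$, and choose $n\in[N,2N-1]$ with
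\[
\dim\mathcal M_{n+1}-\dim\mathcal M_n\le N^{-1}\dim\mathcal M_{2N}.
\]
Let $\mathcal K$ be the kernel of multiplication by $k_d$, as a map from $\mathcal M_n$ to $\mathcal M_{n+1}$. Its elements are supported in $\{k_d=0\}$. So the shifts of $\mathcal K$ by $e_d,\dots,Ne_d$ form a direct sum inside $\mathcal M_{3N}$, and $\dim\mathcal K=O(N^{d-1})$. Restriction to $\{k_d=0\}$ annihilates $k_d\mathcal M_n$. Therefore
\[
\dim\mathcal M_N(u')\le\dim\mathcal M_{n+1}-\dim\mathcal M_n+\dim\mathcal K=O(N^{d-1}).
\]

Property \eqref{eq:hol} is invariant under affine automorphisms of $\Z^d$, and one of these maps the given subspace to a coordinate subspace. By iteration, the restricted array $u$ has $\dim\mathcal M_N(u)=O(N^r)$. This space contains the arrays $k^\alpha u_{k+je_\tau}$ with $\deg k^\alpha\le N$ and $0\le j\le N$. There are at least $cN^{r+1}$ pairs $(\alpha,j)$, so for large $N$ these arrays are linearly dependent. This is \eqref{eq:rec}.
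\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supp}]
Let $\mathcal Z\subset\C^d$ be the Zariski closure of the support of $u$. Let $\mathcal Z_1$ be an irreducible component, of dimension $\nu$. Some $\nu$ coordinates are algebraically independent on $\mathcal Z_1$. So the polynomials of degree at most $N$, restricted to $\mathcal Z_1$, form a space of dimension at least $cN^\nu$.

We show that $\mathcal Z_1$ is the complexification of a lattice subspace. Take a polynomial $g$ that vanishes on the other components but not identically on $\mathcal Z_1$. The support of $y=gu$ is a Zariski dense subset of $\mathcal Z_1$. Let the group $G=\{s\in\Z^d:\mathcal Z_1+s=\mathcal Z_1\}$ have rank $\rho$. The box $\{|s|\le N\}$ contains at least $cN^{d-\rho}$ points in distinct cosets of $G$. For these $s$, the sets $\mathcal Z_1-s$ are distinct irreducible varieties of the same dimension.

Suppose that $\sum_sg_s(k)y_{k+s}\equiv0$ for some polynomials $g_s$. Then $g_s$ vanishes at every point of the support of $y_{\cdot+s}$ that lies on none of the other translates. These points are dense in $\mathcal Z_1-s$, so $g_s$ vanishes on $\mathcal Z_1-s$. It follows that
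\[
\dim\mathcal M_{N+\deg g}(u)\ge cN^{d-\rho+\nu},
\]
and \eqref{eq:hol} gives $\rho\ge\nu$. For $k$ in the support of $y$, the variety $\mathcal Z_1$ contains the closure of $k+G$, an affine space of dimension $\rho$. So it equals that space.

Consequently, the largest dimension of a component is $r=r(u)$. By \eqref{eq:zeroest}, a polynomial of degree at most $N$ that vanishes at the support points with $|k|\le CN$ vanishes on all of $\mathcal Z$. There are therefore at least $cN^r$ such points. The components of smaller dimension contain $O(N^{r-1})$ of them. So one component of dimension $r$ contains at least $cN^r$ of them for infinitely many $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
We use the regularity of Picard--Fuchs equations (Deligne~\cite[Chapter II, Section 7]{deligne}, Katz~\cite{katz}) in the following form. Let $R(t,y)$ be a rational function on $\C\times\C^{d-1}$ whose denominator has no zero on $\{1\}\times\T^{d-1}$. Then, near $t=1$, the function $\oint_{\T^{d-1}}R(t,y)\,dy$ solves a nonzero homogeneous linear differential equation over $\C(t)$ whose singular points, including $\infty$, are all regular.

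We may take $u$ scalar and, after an affine automorphism of $\Z^d$, assume $k=0$ and $h=e_1$. If $u$ has generating function $P/Q$, then near the unit circle
\[
F(t):=\sum_{n\in\Z}u_{ne_1}t^n=\frac1{(2\pi\ii)^{d-1}}\oint_{\T^{d-1}}\frac{P(t,y)}{Q(t,y)}\,\frac{dy}{y_1\cdots y_{d-1}}.
\]
(For $d=1$ this reads $F=P/Q$.) By hypothesis, the series also converges for all $|t|>1$, and the differential equation persists there. A single-valued solution near a regular singular point has at most a pole. So $F$ has at most a pole at $\infty$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
By Lemma~\ref{lem:supp} and $r(a)\ge2$, the directions $k/|k|$ have at least two limit points as $k\to\infty$ in the support of $a$. So there is a nonempty open cone of linear forms that are unbounded both above and below on the support. In it, choose a form $\ell$ with integer coefficients that is injective on the exponents of $Q$ and has $\ell(i)\ne0$. Changing its sign if necessary, assume $\ell(i)\ge1$.

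For $t\in\Z$, let $\mu(t)=\max_{\ell(k)\ge t}|a_k|$. This is positive, nonincreasing, and tends to zero. We claim that there are $C$ and $n_0$ such that, for all large $t$,
\begin{equation}\label{eq:mu}
\mu(t)\le C\mu(t+1),\qquad\mu(t+n_0)\le\mu(t)/2.
\end{equation}
When $\ell(k)$ is large, $\sum_sQ_sa_{k-s}=0$. Solving for the term with the largest $\ell(s)$ gives the first inequality. For the second, let $y$ be the convolution of $(Q_s)$ with $a\mathbf 1_{\{\ell\ge t\}}$. Then $|y_k|\le C\mu(t)$, and $y_k=0$ unless $|\ell(k)-t|\le C$. We recover $a\mathbf 1_{\{\ell\ge t\}}$ by convolving $y$ with the summable coefficients $\check Q_j$ of $1/Q$. Hence $\mu(t+n_0)\le C\mu(t)\sum_{\ell(j)\ge n_0-C}|\check Q_j|$, and it suffices to take $n_0$ large.

For small $\delta$, \eqref{eq:mu} gives $t$ with $c\delta\le\mu(t)\le\delta/2$. Let $k_0$ attain $\mu(t)$. Then $|a_{k_0+n_0i}|\le\mu(t)/2$. So some $k=k_0+ji$ with $0\le j<n_0$ satisfies
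\[
|a_k|-|a_{k+i}|\ge c\delta,\qquad\|v_k\|\le\delta.
\]
The same argument with $(-\ell,-i)$ in place of $(\ell,i)$ gives $k'$ with $|a_{k'+i}|-|a_{k'}|\ge c\delta$ and $\|v_{k'}\|\le\delta$. Thus
\[
c^2\delta^2\le|a_k||a_{k'+i}|-|a_{k+i}||a_{k'}|\le|\det(v_k,v_{k'})|\le\delta\big(|\ip{\mathbf f}{v_k}|+|\ip{\mathbf f}{v_{k'}}|\big)
\]
for every unit vector $\mathbf f$. One of $k$ and $k'$ is the required site.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nn}]
Here $a_{j,l}=\binom{j+l}j\alpha^j\beta^l$ for $j,l\ge0$. By \eqref{eq:phi}, it suffices to show that $\Psi(e^n)/n\to\infty$ as $n\to\infty$ through the reals. Since $\psi$ is even, we may assume $\alpha,\beta>0$. By Stirling's formula, $-\log a_{j,l}=h(j,l)+O(\log(j+l+2))$, where
\[
h(x,y)=x\log\frac x{\alpha(x+y)}+y\log\frac y{\beta(x+y)}.
\]
This function is homogeneous of degree one. In $x$, it is convex and grows linearly.

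Fix $0<y<y_0:=1/\log(1/\beta)$, so that $h(0,y)<1$. There is a unique $x=x(y)>0$ with $h(x,y)=1$, and $\partial_xh>0$ there. In other words,
\[
\lambda(y):=\frac x{\alpha(x+y)}>1.
\]
The value $\lambda(y)$ determines $x/y$, and hence $y$ by homogeneity. So $\lambda(y)$ is transcendental for all but countably many $y$.

Let $l=\lfloor ny\rfloor$, and let $j_n$ be the largest $j$ with $e^na_{j,l}\ge1$. Then $j_n/n\to x(y)$. The ratio $a_{j-1,l}/a_{j,l}=j/(\alpha(j+l))$ therefore tends to $\lambda(y)$ when $j-j_n$ stays bounded. In particular, $e^na_{j_n,l}$ stays in a compact subset of $[1,\infty)$. Passing to subsequences, we get
\[
\liminf_{n\to\infty}\sum_j\psi(e^na_{j,\lfloor ny\rfloor})\ge\inf_{\xi\ge1}\sum_{m\ge0}\psi(\xi\lambda(y)^m).
\]
If one of the sums on the right is finite, then the formula for $\psi$ gives $\xi'\ne0$ with $\sum_m\sin^2(\xi'\lambda(y)^m)<\infty$. By Pisot's theorem~\cite[Chapter I]{salem}, a number $\lambda>1$ with this property is algebraic. So the left side is infinite for almost every $y$, and Fatou's lemma gives
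\[
\frac{\Psi(e^n)}n\ge\int_0^{y_0}\sum_j\psi(e^na_{j,\lfloor ny\rfloor})\,dy\to\infty.\qedhere
\]
\end{proof}

\end{document}
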